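# A Short Proof of the Regret Bound of Linear Ensemble Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Oh (2024) proved that linear ensemble sampling with $K$ arms in dimension $d$ and an ensemble of size $\Omega(K\log T)$ has regret $\mathcal O((d\log T)^{3/2}\sqrt T)$ with high probability. We give a short proof of this theorem for the same algorithm, parameters and assumptions. Comparing two independent draws from the ensemble shows that the ensemble only needs a small *average* squared error and a constant fraction of optimistic members. Both properties are then inherited from a standard Gaussian matrix, through an induction that only adds Gaussian covariances. The proof gives the slightly better bound $\mathcal O(d^{3/2}\sqrt T\log T)$. With a net added, it also covers arbitrary arm sets with $\Omega(d\log T)$ members, without Brownian motion.

## 1 Introduction

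Ensemble sampling [13] explores by training several models on perturbed rewards and following a randomly chosen one in each round. It is harder to analyze than to run. The perturbations are never redrawn, so they influence the arms on which the models are later trained. For linear bandits, Janz et al. [9] obtained regret $\tilde{\mathcal O}(d^{5/2}\sqrt T)$ for a symmetrized variant. Lee and Oh [12] then reached $\tilde{\mathcal O}(d^{3/2}\sqrt T)$, the rate of linear Thompson sampling, for finite arm sets.

The existing proofs of this rate have three separate parts. A self-normalized inequality for the perturbations confines the sampled model to an ellipsoid in every round. A new representation of the perturbations, by per-arm tables [12] or by Brownian motions [8], shows that many members are optimistic. A general regret theorem then combines the two properties.

In this work, we remove the first part and replace the other two by arguments of a few lines each. The contributions are the following.

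- We prove the main theorem of [12] at full strength and save a factor $\sqrt{\log T}$ (Theorem 1). The only bandit result we cite is the standard confidence bound for ridge regression, which defines the noise level of the algorithm.
- We prove a general regret bound that needs only a second moment and a probability of optimism (Theorem 2). The sampled parameter need not lie in any confidence set.
- We handle adaptivity by adding independent noise that completes the covariance of the perturbations (Lemma 3). One application gives both hypotheses of Theorem 2.
- We use the same lemma to treat infinite arm sets in discrete time (Theorem 3). This extension is not needed for Theorem 1.

### 1.1 Related Work

Bounding regret through a constant probability of optimism goes back to Agrawal and Goyal [3] and Abeille and Lazaric [2]. Theorem 2 is a second-moment form of their principle, and its ingredients have precedents. The played arm is compared with another plausible arm in [3], and Russo [14] uses an independent copy of the sampled model. Hamidi and Bayati [5] study optimism in expectation. Kitamura et al. [11] use second moments to analyze a modified Thompson sampling that is optimistic in expectation. Our one-round inequality bounds an information ratio in the spirit of Russo and Van Roy [15], and Kirschner and Krause [10] convert such inequalities into high-probability frequentist bounds.

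For ensemble sampling, the closest work is Lee and Oh [12]. We keep two of their ideas. Optimism is tested only in the direction of the optimal arm, and Hoeffding's inequality is combined with a union bound over the $T^K$ vectors of pull counts, which they trace to an observation in [13]. Sun et al. [17] adapt their analysis to nonlinear models.

Janz, Akhavan and Szepesvári [8] were the first to obtain the rate $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ for arbitrary arm sets with $\Theta(d\log T)$ members. Their theorem takes $\lambda\ge80$ and inflates the perturbations by a factor $40$, so it does not contain the theorem of [12] as stated. They use a Brownian embedding and report knowing no equally sharp discrete-time argument. Hwang and Oh [7] reduce the ensemble further by occasionally redrawing it, and they also rely on the Brownian estimate.

Completing the variance of a martingale with independent noise is a classical device in martingale central limit theory; see, for example, Bolthausen [4]. A related fact is that Gaussian privacy mechanisms compose under an adaptively spent budget [16]. We claim no novelty for the device itself, and we prove the matrix form that we need.

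## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. A matrix $G$ has $j$-th column $G^j$, Frobenius norm $\|G\|_F$ and operator norm $\|G\|_{\rm op}$. A random matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. The relation $\Sigma\succeq0$ means that $\Sigma$ is positive semidefinite. As in [12], $\mathcal O(\cdot)$ tracks $d$, $T$ and $K$, and $\tilde{\mathcal O}(\cdot)$ omits logarithms.

### 2.2 Problem Setting

An agent is given a non-empty arm set $\mathcal X\subset\mathbb R^d$. In round $t\in[T]$ it pulls $X_t\in\mathcal X$ and observes $Y_t=X_t^\top\theta^*+\eta_t$, where $\theta^*$ is unknown and $\eta_t$ is noise. With $x^*\in\arg\max_{x\in\mathcal X}x^\top\theta^*$, the regret is
$$R(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=(x^*-X_t)^\top\theta^*\ge0 .$$

## 3 Ensemble Sampling for Linear Bandits

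We study the algorithm of [12] with the Gaussian perturbations and uniform sampling prescribed in their main theorem. For $t\ge0$ and $j\in[m]$, it maintains
$$V_t=\lambda I_d+\sum_{i=1}^tX_iX_i^\top,\qquad \theta_t^j=V_t^{-1}\Big(W^j+\sum_{i=1}^tX_i(Y_i+Z_i^j)\Big).\tag{1}$$

> **Algorithm 1 (Linear ensemble sampling).**
> Input: regularization $\lambda$, ensemble size $m$, noise level $\beta$.
> Draw $W^j\sim\mathcal N(0,\lambda\beta^2I_d)$ for each $j\in[m]$. For $t=1,\dots,T$:
> 1. Draw $j_t$ uniformly from $[m]$ and set $\theta_t=\theta_{t-1}^{j_t}$.
> 2. Pull $X_t\in\arg\max_{x\in\mathcal X}x^\top\theta_t$ and observe $Y_t$.
> 3. Draw $Z_t^j\sim\mathcal N(0,\beta^2)$ for each $j\in[m]$ and update (1).

Each draw is independent of everything before it, and ties are broken by any measurable rule. Let $\mathcal F_t$ be generated by everything drawn or observed up to the end of round $t$. Let $\mathcal F_t^-$ be generated by $\mathcal F_{t-1}$, $j_t$ and $X_t$.

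## 4 Regret Bound of Linear Ensemble Sampling

The following assumptions are those of [12] and are in force throughout.

**Assumption 1 (Arm set and parameter).** The set $\mathcal X$ is a closed subset of the Euclidean unit ball, and $\|\theta^*\|_2\le S$ for a known $S>0$.

**Assumption 2 (Noise).** For some $\sigma\ge0$, we have $\mathbb E[\exp(s\eta_t)\mid\mathcal F_t^-]\le\exp(\sigma^2s^2/2)$ for all $s\in\mathbb R$ and $t\in[T]$.

Fix $\delta\in(0,1]$ and put
$$D=d\log\Big(1+\frac T{d\lambda}\Big),\qquad L=D+\log\frac1\delta,\qquad \beta_T=\sigma\sqrt{D+2\log\frac1\delta}+\sqrt\lambda\,S .$$

**Theorem 1 (Regret bound of linear ensemble sampling).** *Let $|\mathcal X|=K<\infty$. Run Algorithm 1 with $\lambda\ge1$, $\beta=\beta_T$ and any $m\ge200\,(K\log T+\log\frac1\delta)$. With probability at least $1-4\delta$,*
$$R(T)\le255\,\beta_T\sqrt{dTL}=\mathcal O\big(d^{3/2}\sqrt T\log T\big).$$

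**Discussion of Theorem 1.** The hypotheses and the failure probability are those of Theorem 1 in [12], with universal constant $C=200$. The bound implies their $\mathcal O((d\log T)^{3/2}\sqrt T)$, and it involves neither $K$ nor $m$. The saved factor $\sqrt{\log T}$ is the cost of bounding the sampled perturbation in every round, a step that we omit. Table 1 compares the proofs.

*Table 1: Ingredients of the proofs of $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ regret.*

| Step | Lee and Oh [12] | Janz et al. [8] | This work |
|---|---|---|---|
| Adaptivity | Equivalent algorithm with presampled per-arm tables | Brownian embedding and an exceedance theorem | Adding Gaussian covariances |
| Size of perturbations | A second self-normalized bound | A second self-normalized bound | Same step as above |
| One-round regret | Worst parameter in an ellipsoid, under joint optimism and concentration events | Master theorem of [9] | Two draws and Cauchy–Schwarz |
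| Summation | Elliptical potential and Azuma–Hoeffding | Master theorem of [9] | A determinant identity and Markov's inequality |

**Remark 1 (Dependence on the other parameters).** Nothing is lost in $\sigma$, $S$, $\lambda$ or $\delta$. The explicit bound at the end of the proof in [12] is at least $50\,\beta_T(\sqrt d+\sqrt L)\sqrt{TD}$. If $T\ge d\lambda$, then $D\ge d\log2$, so our bound is at most a universal constant times theirs. If $T<d\lambda$, then $D\ge(T/\lambda)\log2$, so their bound exceeds the trivial bound $2ST$.

**Remark 2 (Other perturbation distributions).** Separately from their main theorem, Lee and Oh discuss symmetric subGaussian perturbations. Lemma 3 uses Gaussianity, so we do not recover that extension.

## 5 Analysis

Write $w_t=\|X_t\|_{V_{t-1}^{-1}}$, so that $w_t\le1$ when $\lambda\ge1$. The identity $\det V_t=(1+w_t^2)\det V_{t-1}$ and the AM–GM inequality for the eigenvalues of $V_T$ give
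$$\prod_{t=1}^T(1+w_t^2)=\frac{\det V_T}{\lambda^d}\le\Big(\frac{\operatorname{tr}V_T}{d\lambda}\Big)^d\le e^D.\tag{2}$$

### 5.1 General Regret Analysis for Linear Bandits

The first result concerns any agent that acts greedily on a random parameter.

**Theorem 2 (General regret bound).** *Let $\lambda\ge1$, $\gamma\ge S$ and $p\in(0,1]$. Suppose that $(\theta_t,X_t)$ is adapted to a filtration $(\mathcal F_t)$ and that $X_t\in\arg\max_{x\in\mathcal X}x^\top\theta_t$. Let $\mathcal E_t\in\mathcal F_{t-1}$ be the event on which both of the following hold:*

1. *(Second moment)* $\ \mathbb E\big[\|\theta_t-\theta^*\|_{V_{t-1}}^2\mid\mathcal F_{t-1}\big]\le\gamma^2$.
2. *(Optimism)* $\ \mathbb P\big(X_t^\top\theta_t\ge x^{*\top}\theta^*\mid\mathcal F_{t-1}\big)\ge p$.

*Then, on $\bigcap_{t=1}^T\mathcal E_t$ and outside an event of probability at most $\delta$,*
$$R(T)\le\frac{6\gamma}p\sqrt{2TL}.$$

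**Discussion of Theorem 2.** The corresponding theorems in [9, 12] require every sampled parameter to lie in an ellipsoid. They also require a lower bound on the probability of being optimistic *and* inside it. Here the two conditions are separate, and for ensemble sampling each is a plain average over the members.

*Proof.* Put $c=3\gamma/p$.

*Step 1: one round.* Condition on $\mathcal F_{t-1}$ and suppose that $\mathcal E_t$ holds. Let $(\theta,X)$ and $(\theta',X')$ be independent draws from the conditional law of $(\theta_t,X_t)$. Set
$$\Delta=(x^*-X)^\top\theta^*,\qquad w=\|X\|_{V_{t-1}^{-1}},\qquad r=\|\theta-\theta^*\|_{V_{t-1}},$$
and define $w',r'$ in the same way. Since $X$ is greedy for $\theta$, we have $X'^\top\theta\le X^\top\theta$. Hence, on the event $\{X'^\top\theta'\ge x^{*\top}\theta^*\}$,
$$\Delta\le X'^\top\theta'-X^\top\theta^*\le X'^\top(\theta'-\theta)+X^\top(\theta-\theta^*)\le w'r'+w'r+wr .$$
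This event has probability at least $p$ and is independent of $\Delta\ge0$. By Cauchy–Schwarz, each of the three nonnegative terms on the right has mean at most $\gamma q_t$, where $q_t^2=\mathbb E[w_t^2\mid\mathcal F_{t-1}]$. Thus $p\,\mathbb E\Delta\le3\gamma q_t$, that is,
$$\mathbb E[\Delta_t\mid\mathcal F_{t-1}]\le c\,q_t\qquad\text{on }\mathcal E_t.\tag{3}$$

*Step 2: summation.* We have $\Delta_t\le2S\le c$, so the claim is trivial if $L>2T$. Otherwise let $\kappa=\sqrt{L/(2T)}\le1$ and
$$Q_t=\mathbf 1\{\mathcal E_t\}\,\frac{\exp(\kappa\Delta_t/c)}{1+w_t^2}.$$
For $y,z\in[0,1]$ we have $e^y/(1+z)\le(1+2y)(1-z/2)\le1+2y-z/2$. By (3),
$$\mathbb E[Q_t\mid\mathcal F_{t-1}]\le\mathbf 1\{\mathcal E_t\}\Big(1+2\kappa q_t-\frac{q_t^2}2\Big)\le1+2\kappa^2=1+\frac LT .$$
Therefore $\mathbb E\prod_tQ_t\le e^L$, and Markov's inequality gives $\prod_tQ_t\le e^L/\delta$ with probability at least $1-\delta$. On $\bigcap_t\mathcal E_t$, inequality (2) gives $\prod_tQ_t\ge\exp(\kappa R(T)/c-D)$. Together these yield $\kappa R(T)/c\le2L$, which is the claim. ∎

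### 5.2 Proof of Regret Bound in Theorem 1

We first separate the data from the perturbations. Let $\hat\theta_t=V_t^{-1}\sum_{i\le t}X_iY_i$ be the ridge estimator. Let $M_t\in\mathbb R^{d\times m}$ have columns $M_t^j=\beta_T^{-1}(W^j+\sum_{i\le t}X_iZ_i^j)$. Then (1) reads
$$\theta_t^j=\hat\theta_t+\beta_TV_t^{-1/2}\Gamma_t^j,\qquad\text{where }\ \Gamma_t=V_t^{-1/2}M_t.\tag{4}$$
The columns of $M_0$ are independent $\mathcal N(0,V_0)$ vectors. Moreover $M_t=M_{t-1}+X_t\xi_t^\top$, where $\xi_t=(Z_t^j/\beta_T)_{j\in[m]}\sim\mathcal N(0,I_m)$ is independent of $\mathcal F_t^-$.

The ridge estimator is controlled by the usual confidence bound.

**Lemma 1 (Abbasi-Yadkori et al. [1], Theorem 2).** *There is an event $\hat{\mathcal E}$ of probability at least $1-\delta$ on which, for all $0\le t\le T$,*
$$\|\hat\theta_t-\theta^*\|_{V_t}\le\sigma\sqrt{\log\frac{\det V_t}{\lambda^d}+2\log\frac1\delta}+\sqrt\lambda\,S.$$

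By (2), the right-hand side is at most $\beta_T$. The two conditions of Theorem 2 now become conditions on $\Gamma_t$. The optimism test below is the one used in [12].

**Lemma 2 (Sufficient conditions).** *Let $0\le t<T$, $b>0$ and $a=V_t^{-1/2}x^*$. Suppose that $\hat{\mathcal E}$ holds, that $\|\Gamma_t\|_F\le b\sqrt{dm}$, and that $a^\top\Gamma_t^j\ge\|a\|_2$ for at least $pm$ indices $j$. Then $\mathcal E_{t+1}$ holds with this $p$ and with $\gamma=(1+b)\beta_T\sqrt d$.*

*Proof.* Given $\mathcal F_t$, the index $j_{t+1}$ is uniform on $[m]$. By (4) and the triangle inequality,
$$\Big(\frac1m\sum_{j=1}^m\|\theta_t^j-\theta^*\|_{V_t}^2\Big)^{1/2}\le\beta_T+\beta_T\frac{\|\Gamma_t\|_F}{\sqrt m}\le\gamma .$$
By (4) and Cauchy–Schwarz,
$$\max_{x\in\mathcal X}x^\top\theta_t^j-x^{*\top}\theta^*\ge x^{*\top}(\theta_t^j-\theta^*)\ge\beta_T\big(a^\top\Gamma_t^j-\|a\|_2\big),$$
and the last expression is nonnegative for at least $pm$ indices. ∎

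If the arms were fixed in advance, $\Gamma_t$ would be standard Gaussian. Such a matrix passes both tests with overwhelming probability.

**Fact 1.** *Let $G\in\mathbb R^{k\times m}$ be standard Gaussian and let $a\in\mathbb R^k$ be fixed. Then*
$$\mathbb P\big(\|G\|_F>2\sqrt{km}\big)\le e^{-m/2},\qquad \mathbb P\Big(\#\{j:a^\top G^j\ge\|a\|_2\}<\frac m{10}\Big)\le e^{-m/200}.$$

*Proof.* Since $\mathbb E\exp(\|G\|_F^2/4)=2^{km/2}$, Markov's inequality bounds the first probability by $(\sqrt2/e)^{km}\le e^{-m/2}$. The events $\{a^\top G^j\ge\|a\|_2\}$ are independent, and each has probability at least $0.15$. Hoeffding's inequality [6] bounds the second probability by $\exp(-2m\cdot0.05^2)$. ∎

It remains to pass from fixed arms to adaptive ones. We fix a target covariance and use independent noise to supply the part that the algorithm has not yet accumulated. A round then merely exchanges some of this noise for a perturbation with the same law.

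**Lemma 3 (Completing the covariance).** *Fix $A\in\mathbb R^{k\times d}$, and let $G\in\mathbb R^{k\times m}$ be standard Gaussian and independent of $\mathcal F_T$. Put $\Sigma_t=I_k-AV_tA^\top$ and, whenever $\Sigma_t\succeq0$, put $H_t=AM_t+\Sigma_t^{1/2}G$. For every $0\le t\le T$ and every Borel set $B$,*
$$\mathbb P(\Sigma_t\succeq0,\ H_t\in B)\le\mathbb P(G\in B).\tag{5}$$
*In particular, for $k=d$ and every fixed positive definite $V$,*
$$\mathbb P(V_t=V,\ \Gamma_t\in B)\le\mathbb P(G\in B).\tag{6}$$

*Proof.* The matrix $\Sigma_0$ is deterministic. If $\Sigma_0\succeq0$, then $H_0$ has independent centered Gaussian columns with covariance $AV_0A^\top+\Sigma_0=I_k$. So (5) holds for $t=0$.

For $t\ge1$, condition on $\mathcal F_t^-$. This fixes $M_{t-1}$, $X_t$, $\Sigma_t$ and $\Sigma_{t-1}=\Sigma_t+(AX_t)(AX_t)^\top$, while $\xi_t$ and $G$ remain independent and standard Gaussian. If $\Sigma_t\succeq0$, then $\Sigma_{t-1}\succeq0$, and each of the matrices
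$$H_t-AM_{t-1}=AX_t\xi_t^\top+\Sigma_t^{1/2}G,\qquad H_{t-1}-AM_{t-1}=\Sigma_{t-1}^{1/2}G$$
has independent $\mathcal N(0,\Sigma_{t-1})$ columns. Hence
$$\mathbb P(\Sigma_t\succeq0,\ H_t\in B)=\mathbb P(\Sigma_t\succeq0,\ H_{t-1}\in B)\le\mathbb P(\Sigma_{t-1}\succeq0,\ H_{t-1}\in B),$$
and (5) follows by induction. For (6), take $A=V^{-1/2}$. On $\{V_t=V\}$ we then have $\Sigma_t=0$ and $H_t=\Gamma_t$. ∎

*Proof of Theorem 1.* For $0\le t<T$, the pair $(t,V_t)$ is determined by the numbers of pulls of the $K$ arms, each of which lies in $\{0,\dots,T-1\}$. So it has at most $T^K$ possible values $(t,V)$.

For each value, let $B_V$ be the set of matrices that fail one of the two tests of Lemma 2 with $b=2$, $p=1/10$ and $a=V^{-1/2}x^*$. By (6) and Fact 1,
$$\mathbb P\big(\Gamma_t\in B_{V_t}\text{ for some }t<T\big)\le\sum_{(t,V)}\mathbb P(G\in B_V)\le2\,T^Ke^{-m/200}\le2\delta .$$
By Lemmas 1 and 2, with probability at least $1-3\delta$ all of $\mathcal E_1,\dots,\mathcal E_T$ hold with $p=1/10$ and $\gamma=3\beta_T\sqrt d\ge S$. Theorem 2 then gives $R(T)\le180\sqrt2\,\beta_T\sqrt{dTL}\le255\,\beta_T\sqrt{dTL}$ with probability at least $1-4\delta$. ∎

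## 6 Ensemble Sampling and Infinite Arm Sets

Unlike a per-arm table, Lemma 3 does not need finitely many arms. Applying it to one direction at a time recovers the ensemble size $\Theta(d\log T)$ of Janz et al. [8].

**Theorem 3 (Arbitrary arm sets).** *There is a universal constant $C$ with the following property. For any $\mathcal X$ satisfying Assumption 1, run Algorithm 1 with $\lambda\ge1$, $\beta=\beta_T$ and any $m\ge C(d\log(2T)+\log\frac1\delta)$. With probability at least $1-3\delta$,*
$$R(T)\le3400\,\beta_T\sqrt{dTL}.$$

**Discussion of Theorem 3.** The rate $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ at this ensemble size is due to [8], and a net of directions is already used in [8, 9]. The difference is that our net covers a ball rather than a sphere. It therefore always contains a point whose accumulated variance is just below one, and at such a point little noise needs to be added. This replaces the Brownian embedding and the time-uniform exceedance theorem.

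*Proof.* Let $\varepsilon=10^{-4}$, and let $\mathcal U$ be an $\varepsilon(\lambda+T)^{-1/2}$-net of the Euclidean ball of radius $\lambda^{-1/2}$. By the usual volume bound we may take $|\mathcal U|\le(3\sqrt{1+T}/\varepsilon)^d$.

Let $G\in\mathbb R^{1\times m}$ be standard Gaussian and independent of $\mathcal F_T$. Let $B$ be the set of row vectors that have norm above $2\sqrt m$ or have fewer than $m/50$ entries in $[2,\infty)$. A standard normal variable exceeds $2$ with probability at least $0.0225$. So Fact 1 and Hoeffding's inequality give $\mathbb P(G\in B)\le2e^{-m/80000}$.

Apply (5) with $A=u^\top$ for every $u\in\mathcal U$ and $t<T$. Outside an event of probability at most $3T|\mathcal U|e^{-m/80000}$, we have $\|G\|_2\le2\sqrt m$ and
$$H_{t,u}:=u^\top M_t+\sqrt{1-\|u\|_{V_t}^2}\;G\notin B\qquad\text{whenever }u\in\mathcal U,\ t<T,\ \|u\|_{V_t}\le1 .$$
For a large enough $C$, the exceptional probability is at most $\delta$. We work outside that event.

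Fix $t<T$ and $v$ with $\|v\|_{V_t}=1$. The eigenvalues of $V_t$ lie in $[\lambda,\lambda+T]$, so some $u\in\mathcal U$ satisfies $\|u-(1-\varepsilon)v\|_{V_t}\le\varepsilon$. Then $\|u-v\|_{V_t}\le2\varepsilon$ and $0\le1-\|u\|_{V_t}^2\le4\varepsilon$. Consequently,
$$\|v^\top M_t-H_{t,u}\|_2\le2\varepsilon\|\Gamma_t\|_{\rm op}+4\sqrt{\varepsilon m}.\tag{7}$$
The supremum of $\|v^\top M_t\|_2$ over such $v$ equals $\|\Gamma_t\|_{\rm op}$, and $\|H_{t,u}\|_2\le2\sqrt m$. Hence (7) gives $(1-2\varepsilon)\|\Gamma_t\|_{\rm op}\le2.04\sqrt m$. In particular, $\|\Gamma_t\|_{\rm op}\le3\sqrt m$ and $\|\Gamma_t\|_F\le3\sqrt{dm}$.

The right-hand side of (7) is now at most $\sqrt m/10$. So the two vectors differ by more than $1$ in at most $m/100$ entries. At least $m/50$ entries of $H_{t,u}$ are at least $2$, and therefore at least $m/100$ entries of $v^\top M_t$ are at least $1$.

Choosing $v=V_t^{-1}x^*/\|x^*\|_{V_t^{-1}}$ gives the optimism test of Lemma 2 with $p=1/100$. That test is automatic if $x^*=0$. On $\hat{\mathcal E}$, Lemma 2 thus applies with $b=3$ for every $t<T$. Theorem 2 with $\gamma=4\beta_T\sqrt d$ completes the proof, since $2400\sqrt2\le3400$. ∎

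## 7 Conclusion

The regret bound of Lee and Oh follows from two averages over the ensemble: its squared error and its fraction of optimistic members. A comparison of two draws turns these averages into regret, and completing the covariance reduces both to tail bounds for a standard Gaussian matrix. Theorem 2 does not depend on the perturbation distribution. An approximate version of Lemma 3 would therefore be a natural route to non-Gaussian perturbations on infinite arm sets, a question raised in [8].
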